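\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title*{Probabilistic Error Analysis of Stochastic Rounding with Hashed Operands: Fused Horner Evaluation and Summation of Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stochastic Rounding with Hashed Operands}
\institute{}
\maketitle

\abstract{Several hardware designs take the bits needed by stochastic rounding (SR) from the data rather than from a random number generator. The arithmetic becomes stateless and reproducible, but repeated operands repeat their rounding errors, and the existing error analyses of SR no longer apply.
We study the model in which the $r$ bits are an ideal random hash of the operands, drawn once and independently of the data. Let $p$ be the precision and $u_k=2^{1-k}$.
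For Horner's algorithm with fused multiply-add at $|x|\le1$, which includes recursive summation, and $n$ i.i.d.\ coefficients of arbitrary sign with min-entropy $H$, we prove a probabilistic error bound proportional to $\theta\sqrt n\,u_p+nu_{p+r}+n\ln(n)u_{p+H}$. The bound is relative to the size of the partial results, and $\theta$ is a shape factor of the distribution.
A similar bound holds for sums of dependent nonnegative data with conditional min-entropy $H$.
The last term is sharp, and apart from its logarithm no stateless faithful addition avoids it. If signed data are visited cyclically instead of being sampled, the error can grow as $nu_{p+H/2}$.}

\section{Introduction}
\label{sec:intro}

Stochastic rounding (SR) chooses at random between the two floating-point neighbours of an exact result~\cite{cfhm22}. Its errors are mean independent, so in a chain of $n$ operations they accumulate as $\sqrt n\,u_p$ rather than $nu_p$~\cite{chm21}. Here $p$ is the precision and $u_k=2^{1-k}$.
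El Arar, Fasi, Filip, and Mikaitis showed that with $r$ fresh random bits per operation the bound becomes $\sqrt n\,u_p+nu_{p+r}$, both for recursive summation~\cite{effm25} and for Horner's algorithm~\cite{effm26h}. This gives the rule of thumb $r\approx(\log_2n)/2$.

Some designs have no fresh bits at all. Yuan et al.~\cite{yuan22} and Luo et al.~\cite{luo24} extract the bits from the data, as do NVIDIA and Mellanox patents reviewed in~\cite{effm26s}. That survey lists the effect of SR without a generator among its open problems, and Fitzgibbon and Felix~\cite{fife25} caution that such sources may defeat theoretical analysis. The difficulty is that an operation always rounds the same way on the same operands, and in low precision the same operands occur again and again.

Here, we analyse an idealised form of this arithmetic, in which the bits are a random hash of the operands. As in the analysis of hash tables in~\cite{miva08}, we measure the variability of the data by its min-entropy $H$: no value has probability above $2^{-H}$.
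For a fixed value of the accumulator, the rounding error averaged over the data is typically about $2^{-H/2}$ units in the last place. This is the square-root loss familiar from the leftover hash lemma~\cite{ill89}. It suggests an extra error of $nu_{p+H/2}$, so that the data would need $\log_2n$ bits of entropy.

We show that about half as many suffice. We obtain bounds proportional to
\begin{equation}
\label{eq:law}
\sqrt n\,u_p+nu_{p+r}+n\ln(n)\,u_{p+H}
\end{equation}
in two settings. Theorem~\ref{thm:horner}, the main result, treats Horner's algorithm with fused multiply-add (FMA) for $|x|\le1$ and i.i.d.\ coefficients of arbitrary sign. There the first term carries a shape factor of the distribution. Theorem~\ref{thm:sum} treats sums of nonnegative data with arbitrary dependence, with $H$ the conditional min-entropy.
In these settings, up to the logarithm, one bit of entropy in the data is worth one random bit. Theorem~\ref{thm:lower} shows that the new term is sharp, and that Theorem~\ref{thm:horner} fails without FMA or for data visited cyclically.

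The proof views the accumulator as a random walk in the random environment defined by the hash. For nearest-neighbour walks, the effect of weak disorder on the velocity is known to be of second order in several regimes~\cite{solo75,sabo04,lrss17}. We borrow from this literature Kalikow's device of weighting the environment by a Green function~\cite{kali81}. Rounding error analysis needs more: a finite-time bound on the distance from the exact computation on the same data, with jumps of any length, a nonuniform grid, and transition probabilities that may vanish. To our knowledge, these are the first bounds on the accumulation of errors in SR driven by the data.

\section{Hashed stochastic rounding}
\label{sec:sr}

Let $\FF$ be a binary floating-point system with $p\ge2$ digits and unbounded exponent range. For $v\in\mathbb R$, let $v^-\le v\le v^+$ be its two rounding candidates, and put $q(v)=(v-v^-)/(v^+-v^-)$, with $q(v)=0$ if $v\in\FF$. Limited-precision SR~\cite{effm25} returns $v^+$ with probability $q_r(v)$, obtained by truncating $v$ to $p+r$ digits in the numerator of $q(v)$. Thus $q_r(v)$ is a multiple of $2^{-r}$ and
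\[
|q_r(v)-q(v)|\le2^{-r}.
\]
Our upper bounds use nothing else about truncation.

\begin{definition}[Hashed stochastic rounding]
Let $h$ assign to each operation and ordered tuple of operands an independent uniform element of $\{0,\dots,2^r-1\}$. It is drawn once, independently of the data. An operation with exact result $v$ returns $v^+$ if its hash value is less than $2^rq_r(v)$, and $v^-$ otherwise.
\end{definition}

Once $h$ is drawn, every operation is a deterministic function of its operands. The ideal hash plays the role that the ideal generator plays in the usual analysis. We make no claim about particular bit-extraction circuits.

We will use Chernoff's bounds for a sum $Y$ of independent variables in $[0,1]$:
\[
\PP(Y\le y/2)\le e^{-y/8}\ \text{ if }\EE Y\ge y,\qquad
\PP(Y\ge2y)\le e^{-y/3}\ \text{ if }\EE Y\le y.
\]
Let $(X_a)$ be finitely many independent bits with means $q_a$. A \emph{positive form} in these bits is a variable $c_0+\sum_ac_a(X_a)$ with $c_0,c_a(0),c_a(1)\ge0$.
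An average of centred bits with weights $\rho$ has size $\sqrt\rho$. The next lemma shows that its correlation with a well-conditioned function of a few positive forms is only about $\rho$.

\begin{lemma}
\label{lem:forms}
Let $b=\sum_aw_a(X_a-q_a)$, where $|w_a|\le\rho$ and $\sum_a|w_a|\le1$. Let $L=(L_1,\dots,L_m)$ be positive forms, and let $K$ be the convex hull of the range of $L$. Suppose that $f$ is smooth near $K$ and that
\[
|f(y')|\le g(y),\qquad |y'_i\,\partial_if(y')|\le g(y)\quad(1\le i\le m)
\]
whenever $y,y'\in K$ and $|y'-y|\le y/2$ componentwise. Then, for all $\Lambda\ge4$,
\[
|\EE(bf(L))|\le9m\rho\Lambda\,\EE g(L)+2me^{-\Lambda/8}\sup_K|f|.
\]
\end{lemma}

\begin{proof}
Put $V_a=q_a(1-q_a)$, and let $d_{ia}$ be the absolute change in $L_i$ when $X_a$ is flipped. For each $i$, list the indices $a$ by nonincreasing $d_{ia}$. Let $\mathcal H_i$ be the shortest initial segment with $\sum V_a\ge\Lambda$, or the whole list if there is none. The union $\mathcal H$ of these sets satisfies $\sum_{a\in\mathcal H}V_a\le2m\Lambda$.

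The sum $\sum_{a\in\mathcal H}|X_a-q_a|$ has mean at most $4m\Lambda$, so it exceeds $8m\Lambda$ with probability at most $e^{-\Lambda/8}$. The indices in $\mathcal H$ therefore contribute at most $8m\rho\Lambda\,\EE g(L)+e^{-\Lambda/8}\sup|f|$.

For the other indices, let $d_i^*=\max_{a\notin\mathcal H_i}d_{ia}$, with $\max\emptyset=0$. We claim that
\begin{equation}
\label{eq:good}
2L_i\ge\Lambda d_i^*+\sum_{a\notin\mathcal H_i}V_ad_{ia}
\end{equation}
fails with probability at most $e^{-\Lambda/8}$. This is clear if $d_i^*=0$. Otherwise, let $I_a$ indicate that $X_a$ takes the value that makes $L_i$ larger, so that $\EE I_a\ge V_a$. Then $L_i/d_i^*\ge\sum_a\min(d_{ia}/d_i^*,1)I_a$. This sum has mean at least $\Lambda+\sum_{a\notin\mathcal H_i}V_ad_{ia}/d_i^*$, and Chernoff's bound proves the claim.

Suppose that \eqref{eq:good} holds for all $i$. Then $d_{ia}\le L_i/2$ for $a\notin\mathcal H$, and $\sum_{a\notin\mathcal H}V_ad_{ia}\le2L_i$. By the mean value theorem, flipping such an $X_a$ changes $f(L)$ by at most $2g(L)\sum_id_{ia}/L_i$, where terms with $L_i=0$ are omitted. Since
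\[
\EE\big((X_a-q_a)f(L)\big)=V_a\,\EE\big(f(L)|_{X_a=1}-f(L)|_{X_a=0}\big),
\]
the indices outside $\mathcal H$ contribute at most $4m\rho\,\EE g(L)+me^{-\Lambda/8}\sup|f|$. \qed
\end{proof}

\section{Horner's algorithm}
\label{sec:horner}

Let $P(x)=\sum_{i=0}^na_ix^i$. Horner's algorithm computes
\[
s_0=a_n,\qquad s_k=xs_{k-1}+a_{n-k},\qquad s_n=P(x).
\]
Let $\widehat s_k$ be the values obtained when each step is one FMA with hashed SR. For $x=1$, this is recursive summation started at $a_n$, with one addition per step.

We fix $a_n\in\FF$ and draw the other coefficients independently from a finitely supported distribution $\mu$ on $\FF$. Let $\bar a$ be its mean, $\sigma$ its standard deviation, and $\nu=\sum_a\mu(a)|a-\bar a|$ its mean absolute deviation. The letter $C$ denotes absolute constants, which we have not tried to make small.

\begin{theorem}
\label{thm:horner}
Let $n\ge2$, let $x\in\FF$ with $|x|\le1$, and suppose that $\mu(a)\le2^{-H}$ for all $a$. For $A>0$ and $0<\lambda<1$, put
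\[
\theta=\frac{\sigma+2u_pA}{\nu+2u_pA},\qquad
\mathcal E=\frac C{\sqrt\lambda}\Big(\theta\sqrt n\,u_p+nu_{p+r}+n\ln(n)\,u_{p+H}\Big).
\]
If $\mathcal E\le1$, then with probability at least $1-\lambda$ over the hash and the coefficients,
\[
\max_{k\le n}|s_k|\le A\quad\text{implies}\quad\max_{k\le n}|\widehat s_k-s_k|\le A\mathcal E.
\]
\end{theorem}

We first pass to a grid with bounded gaps. We may assume $|a_n|\le A$. Let $A'$ be the power of two in $[2A,4A)$. Let $\GG$ agree with $\FF$ on $[-A',A']$ and continue outside with constant spacing $u_pA'/2$. Its gaps are at most $\Delta=2u_pA$. Extend $q_r$ and $h$ to $\GG$, using independent hash values for the new operands. We will prove that the computation on $\GG$ satisfies
\begin{equation}
\label{eq:grid}
\Big\|\max_{k\le n}|\widehat s_k-s_k|\Big\|_2\le C\Delta\big(\theta\sqrt n+n2^{-r}+n2^{-H}\ln n\big),
\end{equation}
where $\|Y\|_2=(\EE Y^2)^{1/2}$. By Chebyshev's inequality, its errors are then at most $A\mathcal E\le A$ with probability at least $1-\lambda$. If also $\max|s_k|\le A$, every value that is rounded lies in $[-2A,2A]$, and the computations on $\GG$ and $\FF$ coincide. Hence \eqref{eq:grid} implies the theorem.

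Choose units so that $\Delta=1$, and put
\[
\rho=\max(2^{-H},1/n),\qquad\eps=\rho\ln n.
\]
For $s\in\GG$ and $v=xs+a$, let $X_{s,a}$ indicate that the hash value is less than $2^rq_r(v)$. These bits are independent, and we call $(X_{s,a})_a$ the \emph{row} of $s$. The rounding error is $\xi(s,a)+\beta(s,a)$, where
\[
\xi(s,a)=(v^+-v^-)\big(X_{s,a}-q_r(v)\big),\qquad|\beta(s,a)|\le2^{-r},\qquad|\xi+\beta|\le1.
\]

Let the recurrence continue forever with new coefficients drawn from $\mu$. To cover both signs of $x$, put $\varsigma=-1$ if $x<0$ and $\varsigma=1$ otherwise, and let $\tau_0=1$ and $\tau_{k+1}=\varsigma\tau_k$. Given $h$, the sequence $z_k=(\widehat s_k,\tau_k)$ is a time-homogeneous Markov chain on $\GG\times\{\pm1\}$. For states $z=(s,\tau)$ and $z'=(s',\tau')$ and for $1\le t\le n$, define the local bias and the Green function by
\[
b(z)=\varsigma\tau\sum_a\mu(a)\xi(s,a),\qquad
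G_t(z,z')=\sum_{k\ge0}\omega_t^k\,\PP(z_k=z'\mid z_0=z,h),
\]
where $\omega_t=1-1/t$. Thus $G_t$ counts the visits of the chain that is killed with probability $1/t$ before each step. Finally, let
\[
W_t(z,z')=G_n(z_0,z)\,G_t(z,z'),\qquad\text{so that}\quad\sum_{z,z'}W_t(z,z')=nt.
\]

The bias $b(z)$ has mean zero, but it influences how often $z$ is visited. The next lemma bounds the resulting correlation. It rests on the fact that Green functions are well conditioned under relative perturbations, a principle known from the entrywise perturbation theory of Markov chains~\cite{ocin93}.

\begin{lemma}
\label{lem:green}
Let $W=W_t(z,z')$. Then $|\EE(Wb(z'))|\le C\eps\,\EE W$. If $s\ne s'$, then also $|\EE(Wb(z)b(z'))|\le C\eps^2\,\EE W$.
\end{lemma}

\begin{proof}
Condition on all rows except those of $s$ and $s'$, and let $U=\{s,s'\}\times\{\pm1\}$. For $i,j\in U$, let $\pi_{ij}$ be the probability that the killed chain started at $i$ next visits $U$ at $j$. Let $d_i=1-\sum_j\pi_{ij}\ge1/n$. The probabilities of first entering $U$ at a given state, or of never entering it, do not depend on the two remaining rows. Conditioning on the first step therefore shows that $\pi_{ij}$ and $d_i$ are positive forms in the row of $i$.

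The restriction of $G_t$ to $U\times U$ is the inverse of the matrix with off-diagonal entries $-\pi_{ij}$ and diagonal entries $d_i+\sum_{j\ne i}\pi_{ij}\le1$. By the all-minors matrix-tree theorem~\cite{chai82}, its determinant and the entries of its adjugate are polynomials with nonnegative coefficients in these forms. The determinant lies between $\prod_id_i$ and the product of the diagonal entries. The same holds for $G_n$, and $G_n(z_0,z)$ is a fixed nonnegative combination of the $G_n(i,z)$, $i\in U$. Hence
\[
W=Q_0/Q,\qquad n^{-8}\le Q\le1,
\]
where $Q_0$ and $Q$ are polynomials of degree at most $8$, with nonnegative coefficients, in at most $32$ forms. The bounds on $Q$ hold on the convex hull of the range of the forms, because they follow from linear constraints.

Expanding $Q_0$ writes it as a nonnegative combination of indicators of events, each of which prescribes at most $8$ bits. It suffices to prove both claims with $F=1/Q$ in place of $W$, conditionally on one such event. The other bits keep their joint law and the forms remain positive. The prescribed bits contribute to each bias a constant of size at most $8\rho$, which adds at most $8\rho\,\EE g$ to the bound of Lemma~\ref{lem:forms}.

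Let $D_i=y_i\partial_i$. Since $Q$ has nonnegative coefficients and degree at most $8$,
\[
|D_iF|\le CF,\qquad|D_iD_jF|\le CF,\qquad F(y')\le2^8F(y)\ \text{ if }y'\ge y/2.
\]
Let $\EE'$ average over the row of $s'$, and apply Lemma~\ref{lem:forms} to this row with $f=F$, $g=CF$, and $\Lambda=80\ln n$. The remainder is at most $Cn^{-2}$, and it can be absorbed because $F\ge1$ and $\rho\ge1/n$. Thus
\[
|\EE'(b(z')F)|\le C\eps\,\EE'F,
\]
which proves the first claim.

Now let $s\ne s'$, and regard $f=\EE'(b(z')F)$ as a function of the forms in the row of $s$. The argument just given applies at each point of their convex hull, both to $F$ and to $D_iF$. It shows that $|f|$ and $|D_if|$ are at most $C\eps\,\EE'F$. Apply Lemma~\ref{lem:forms} to the row of $s$, with $g=C\eps\,\EE'F$ and $\sup|f|\le C\eps n^8$, to obtain the second claim. \qed
\end{proof}

There is no cancellation when $s=s'$. Instead, we show that a value at which the bias is large is also one from which the chain tends to diffuse away. Put $T_0=\min(n,1/(1-|x|))$, with $T_0=n$ if $|x|=1$.

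\begin{lemma}
\label{lem:diag}
For $1\le t\le T_0$,
\[
\EE\sum_zW_t(z,z)\,b(z)^2\le Cn\eps\big(\theta\sqrt t+t\eps+t2^{-r}\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta(s,a)=a-\bar a+\xi(s,a)+\beta(s,a)$ and $J(s)=\sum_a\mu(a)|\zeta(s,a)|$. We first show that
\begin{equation}
\label{eq:bJ}
b(z)^2\le C\eps\Big(\frac{J(s)}{\nu+1}+\eps\Big)
\end{equation}
outside an event of probability at most $3n^{-4}$ that depends only on the row of $s$.

Let $D=\sum_a\mu(a)\EE\xi(s,a)^2\le1$. The terms of $b(z)$ are bounded by $\rho$ and its variance is at most $\rho D$. By Bernstein's inequality, $b(z)^2\le C\eps(D+\eps)$ except with probability $2n^{-4}$. The two values of $\zeta(s,a)$ differ by $v^+-v^-\le1$, so
\[
\EE\min(|\zeta(s,a)|,1)\ge(v^+-v^-)\min\big(q_r(v),1-q_r(v)\big)\ge\EE\xi(s,a)^2.
\]
Chernoff's bound gives $\PP(J(s)<D/2)\le e^{-D/(8\rho)}$. Hence $D\le2J(s)+32\eps$ except with probability $n^{-4}$, which proves \eqref{eq:bJ} if $\nu\le2$. If $\nu>2$, then $J(s)\ge\nu-1$, and so $D\le1\le3J(s)/(\nu+1)$.

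To bound the exceptional events, let $\eta(s)$ be the probability, given $h$, that the chain killed at rate $1/n$ ever takes the value $s$. It does not depend on the row of $s$. Moreover $\sum_\tau G_n(z_0,(s,\tau))\le n\eta(s)$ and $\sum_s\eta(s)\le n$. As $|b|\le1$ and $G_t\le t$, these events contribute at most $3n^{-4}n^2t\le Ct\eps^2$ to the sum in the lemma.

Next we bound $J(s)G_t(z,z)$ by a discrete version of Tanaka's formula. Fix $h$ and start the chain at $z=(s,\tau)$. Let $c=0$ if $x\ge0$ and $c=\bar a/(1-x)$ if $x<0$. Then $Y_k=\pm\big(\tau_k(\widehat s_k-c)-\tau(s-c)\big)$ satisfies
\[
Y_0=0,\qquad Y_{k+1}=|x|Y_k+m\pm\tau_{k+1}\zeta(\widehat s_k,a),
\]
where $a$ is the next coefficient and the constant $m$ does not depend on $k$ or $h$. We choose the sign so that $m\ge0$.

Let $B=(\sigma+1)\sqrt t$ and
\[
\phi(y)=\int_0^{\max(y,0)}\max(1-w/B,0)\,\mathrm dw.
\]
This function is nondecreasing, takes values in $[0,B/2]$, and is concave on $[0,\infty)$. Since $t\le T_0$, we have $\phi(|x|y)\ge|x|\phi(y)\ge\phi(y)-B/(2t)$. The function $\phi(y)+y^2/(2B)$ is convex and at least $\max(y,0)$. With the convention $\phi'(0)=1/2$, it follows that
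\[
\phi(y+d)\ge\phi(y)+\phi'(y)d+\tfrac12|d|\,\mathbf 1_{y=0}-\frac{d^2}{2B}.
\]
Drop $m$ by monotonicity, take $y=|x|Y_k$, and use $\sum_a\mu(a)\zeta^2\le(\sigma+1)^2=B^2/t$. This gives
\[
\EE\big(\phi(Y_{k+1})-\phi(Y_k)\mid z_k,h\big)\ge\tfrac12J(s)\mathbf 1_{z_k=z}-\frac Bt-2^{-r}\pm\phi'(|x|Y_k)\,b(z_k).
\]
Multiply by $\omega_t^k$, average over the path, and sum over $k\ge0$. The left side is at most $B/2$ by summation by parts. Therefore
\[
J(s)G_t(z,z)\le3(\sigma+1)\sqrt t+2t2^{-r}+2\sum_{z'}\chi(z,z')\,G_t(z,z')\,b(z'),
\]
where $|\chi|\le1$ and $\chi$ does not depend on $h$. Multiplying by $G_n(z_0,z)$, summing over $z$, and using the first part of Lemma~\ref{lem:green}, we get
\[
\EE\sum_zW_t(z,z)J(s)\le Cn\big((\sigma+1)\sqrt t+t2^{-r}+t\eps\big).
\]
Since $\theta=(\sigma+1)/(\nu+1)$, the lemma follows from \eqref{eq:bJ}. \qed
\end{proof}

It remains to turn these estimates, which concern averages over time, into a bound at every step. We use a dyadic decomposition of the resolvent, in the spirit of Maxwell and Woodroofe~\cite{mawo00}.

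\begin{proof}[of Theorem~\ref{thm:horner}]
Write $b_k=b(z_k)$, and let $\xi_k+\beta_k$ be the rounding error at step $k$. Given $h$, the variables $\alpha_k=\tau_k\xi_k-b_{k-1}$ are martingale differences with variance at most $1$. We have
\[
\tau_k(\widehat s_k-s_k)=\sum_{j=1}^k|x|^{k-j}(\alpha_j+\tau_j\beta_j)+R_k,\qquad
R_k=\sum_{j=0}^{k-1}|x|^{k-1-j}b_j.
\]
By summation by parts and Doob's inequality, the $\alpha_j$ contribute at most $4\sqrt n$ to \eqref{eq:grid}. The $\beta_j$ contribute at most $n2^{-r}$. To bound $R_k$, define for $1\le t\le T_0$
\[
Z_k^t=\sum_{j\ge0}\omega_t^jb_{k+j},\qquad\Sigma_t=\frac1t\sum_{k\ge0}\omega_n^k(Z_k^t)^2.
\]
From $Z_k^t=b_k+\omega_tZ_{k+1}^t$ we get $(Z_k^t)^2-\omega_t^2(Z_{k+1}^t)^2\le2b_kZ_k^t$. Multiply by $\omega_n^k$ and sum, using $\omega_t^2/\omega_n\le\omega_t$. By the Markov property,
\[
\EE\Sigma_t\le2\,\EE\sum_{k\ge0}\omega_n^kb_kZ_k^t=2\sum_{z,z'}\EE\big(W_t(z,z')b(z)b(z')\big).
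\]
By Lemma~\ref{lem:green}, the pairs with $s\ne s'$ contribute at most $C\eps^2nt$. If $s=s'$, then $|b(z')|=|b(z)|$ and $G_t(z,z')\le G_t(z',z')=G_t(z,z)$, so Lemma~\ref{lem:diag} applies. Hence
\begin{equation}
\label{eq:Sigma}
\EE\Sigma_t\le Cn\eps\big(\theta\sqrt t+t\eps+t2^{-r}\big).
\end{equation}

Comparing the coefficients of each $b_j$ gives
\[
Z_k^{2t}-Z_k^t=\frac1{2t}\sum_{j\ge0}\omega_{2t}^jZ_{k+1+j}^t.
\]
Let $2t\le T_0$ and $k\le n$. Then $\omega_n^{-k-1}\le8$ and $\sum_j(\omega_{2t}^2/\omega_n)^j\le2t$, so the Cauchy--Schwarz inequality yields $|Z_k^{2t}-Z_k^t|^2\le4\Sigma_t$. Let $T$ be the largest power of two not exceeding $T_0$. Since $|Z_k^1|=|b_k|\le1$, the bound \eqref{eq:Sigma} and a geometric sum give
\[
\Big\|\max_{k\le n}|Z_k^T|\Big\|_2\le1+2\sum_{t=1,2,4,\dots,T/2}\sqrt{\EE\Sigma_t}
\le C\big(\theta\sqrt n+n\eps+n2^{-r}\big).
\]
Finally, substituting $b_j=Z_j^T-\omega_TZ_{j+1}^T$ shows that, for $k\ge1$,
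\[
R_k=|x|^{k-1}Z_0^T-\omega_TZ_k^T+(1-\omega_T|x|)\sum_{j=1}^{k-1}|x|^{k-1-j}Z_j^T.
\]
The weights in the last term total at most $(1-|x|+1/T)T_0\le3$. Thus $|R_k|\le5\max_{j\le n}|Z_j^T|$. As $n\eps\le n2^{-H}\ln n+\sqrt n$ and $\theta\ge1$, this proves \eqref{eq:grid}. \qed
\end{proof}

\begin{remark}
We have $\theta\le\sigma/\nu$, a ratio that is about $1.15$ for uniform data and $1.25$ for normal data. Also, $\theta\le2$ for every distribution with $\sigma\le2u_pA$. If all coefficients lie in $[-1,1]$, one can take $A=\sum_{i=0}^n|x|^i$. For the uniform coefficients used in the experiments of~\cite{effm26h}, this is about twice the mean of $\sum_i|a_i||x|^i$, so the bound has the same scale as theirs.
\end{remark}

\begin{remark}
The proof does not use $a\in\FF$. Taking $x=1$ and indexing each row by pairs of factors, it also covers inner products accumulated by FMA, when the pairs are i.i.d.\ with min-entropy at least $H$.
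\end{remark}

\section{Summation of nonnegative data}
\label{sec:sum}

When the summands are nonnegative, the accumulator never returns to a value that it has left. We can then dispense with independence and obtain explicit constants. We can also let $h$ see only the exact result of the addition, in which case the arithmetic is given by a single rounding function from $\mathbb R$ to $\FF$.

\begin{theorem}
\label{thm:sum}
Let $a_1,\dots,a_n\in\FF$ be nonnegative random variables such that
\[
\PP(a_k=a\mid a_1,\dots,a_{k-1})\le2^{-H}\qquad\text{for all }k\ge2\text{ and }a>0.
\]
Let $s$ be their sum, and let $\widehat s$ be computed by recursive summation, hashing either the operands or the exact result. For all $0<\lambda<1$, with probability at least $1-\lambda$ we have $|\widehat s-s|\le(e^{\mathcal E}-1)s$, where
\[
\mathcal E=\sqrt{8n\ln(4/\lambda)}\,u_p+nu_p^2+nu_{p+r}+n\ln(2n/\lambda)\,u_{p+H}.
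\]
\end{theorem}

\begin{proof}
Let $\widehat s_1=a_1$, $v_k=\widehat s_{k-1}+a_k$, and $\widehat s_k=v_k(1+\delta_k)$, with $\delta_k=0$ for exact steps. Let $\mathcal F_k$ be generated by the summands and computed sums up to index $k$. Call an inexact step \emph{repeated} if its hash argument has occurred before, and \emph{new} otherwise. Given $\mathcal F_{k-1}$ and $a_k$, a new step rounds up with probability $q_r(v_k)$, so the conditional mean of $\delta_k$ is at most $u_{p+r}$ in magnitude.

Suppose that step $k$ repeats the new step $j$. The computed sums are nondecreasing, so
\[
\widehat s_{k-1}\le v_k^-=v_j^-\le\widehat s_j\le\widehat s_{k-1}.
\]
Hence none of the steps $j,\dots,k-1$ rounded up. In particular, step $k$ rounds down and $|\delta_k|\le u_{p+r}+u_pq_r(v_j)$.

Let $Q_k$ be the sum of $q_r(v_j)$ over the new steps $j\le k$ since the last upward rounding. Given $\mathcal F_{k-1}$, each such step is repeated by at most one value of $a_k$, and this value is positive. Therefore
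\[
|\EE(\delta_k\mid\mathcal F_{k-1})|\le u_{p+r}+u_{p+H}Q_{k-1}.
\]

For fixed $i$, take the product of $e^{q_r(v_j)}\mathbf 1_{\widehat s_j=v_j^-}$ over the new steps $j\in[i,k]$. This is a nonnegative supermartingale in $k$, because $(1-q)e^q\le1$. Its maximal inequality and a union bound over $i$ give $\max_kQ_k\le\ln(2n/\lambda)$ with probability at least $1-\lambda/2$.

By the maximal Azuma--Hoeffding inequality, with probability at least $1-\lambda/2$ all partial sums of $\delta_k-\EE(\delta_k\mid\mathcal F_{k-1})$ are at most $\sqrt{2n\ln(4/\lambda)}\,u_p$ in magnitude. Since $|\ln(1+\delta_k)-\delta_k|\le u_p^2$, on both events all the products in
\[
\widehat s=\sum_{i=1}^na_i\prod_{k=\max(i,2)}^n(1+\delta_k)
\]
lie in $[e^{-\mathcal E},e^{\mathcal E}]$. \qed
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now test the bounds and their hypotheses on explicit examples. Write $u=u_p$. An addition is \emph{stateless and faithful} if it is a function of its two operands that always returns a rounding candidate.

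\begin{theorem}
\label{thm:lower}
Let $M=2^H\le2^{p-1}$ be an integer. In (i) and (ii), assume that $\ell=n/M$ satisfies $32\le\ell\le e^{2M}$ and $\ell\ln\ell\le1/u$.
\begin{enumerate}
\item[(i)] There are $M$ positive floating-point numbers with the following property. If $n$ independent uniform samples from them are added recursively to $1$, the exact sums stay in $[1,2]$, and for every stateless faithful addition some partial sum has error at least $nu_{p+H}/128$ with probability at least $1/2$.
\item[(ii)] For hashed SR and a suitable choice of the $M$ numbers, the conclusion of (i) holds with error at least $n\ln(\ell)u_{p+H}/16$.
\item[(iii)] Let $r\ge2$, let $M$ be sufficiently large, and let $n\le1/(2u)$ be a multiple of $M$. There are $M$ distinct floating-point numbers in $(-u,u)$ such that adding them to $3/2$ in cyclic order with hashed SR gives, after $n$ steps, an error at least $nu_{p+H/2}/8$ with probability at least $1/4$.
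\item[(iv)] Let $r\ge2$, $n\le2^p$, $x=1-2^{-p}$, and $a_n=3/4$, and let the other coefficients lie in $(0,2^{-2p-r})$. Whatever their distribution, Horner's algorithm with hashed SR and separate multiplications and additions has error at least $nu/8$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), we take any $M$ of the $2^{p-1}$ elements of $\FF\cap[qu,2qu)$, for a suitable $q\le1/4$ with $2nqu\le1$. After $k$ steps, the exact sum has increased by between $kqu$ and $2kqu$. Call $j\in\{0,\dots,1/u-1\}$ a \emph{trap} if adding any of the $M$ numbers to $1+ju$ leaves it unchanged.

(i) Take $q=1/(32M)$. If there is a trap $j\le nq/2$, the error after $n$ steps is at least $nqu/2$. Otherwise, until the computed sum exceeds $1+nqu/2$, each step raises it by $u$ with probability at least $1/M$. Let $k=\lceil n/16\rceil$, so that $M\le k\le n/8$. With probability at least $1/2$, a binomial variable with parameters $k$ and $1/M$ is at least $\lfloor k/M\rfloor\ge nq$. Hence, with this probability, the computed sum has increased by at least $nqu/2$ after $k$ steps, while the exact sum has increased by at most $nqu/4$.

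(ii) Take $q=\ln(\ell)/(8M)$. Truncation gives $q_r(v)\le q(v)$ for positive $v$. Each $j$ is therefore a trap, independently, with probability at least $(1-2q)^M\ge e^{-4qM}=\ell^{-1/2}$. With probability at least $1-1/e$ there is a trap $j\le\sqrt\ell$. The final error is then at least $(\ell\ln(\ell)/8-\sqrt\ell)u\ge\ell\ln(\ell)u/16$.

(iii) Choose the numbers with magnitudes in $[u/4,3u/4]$ and sum in $[\sqrt Mu/8,\sqrt Mu/4]$. Pairs $\pm a$, together with slightly more than $\sqrt M/2$ numbers in $[u/4,u/3]$, will do. The computation stays in $[1,2]$. No operand pair repeats during the first pass, so the change over this pass is a sum of $M$ independent variables. Each is bounded by $u$ and has variance at least $3u^2/16$, and their total mean is at most $\sqrt Mu/4$. By the Berry--Esseen theorem, the change is nonpositive with probability at least $\Phi(-1/\sqrt3)-CM^{-1/2}\ge1/4$, where $\Phi$ is the standard normal distribution function.

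On a uniform grid, adding a fixed number and rounding faithfully is a nondecreasing map. Every pass applies the same composition of such maps. If the first pass ends at or below $3/2$, so do all later ones. The exact sum, however, increases by at least $(n/M)\sqrt Mu/8$.

(iv) The product $3x/4$ is rounded up to $3/4$ with probability $1/4$. Adding a coefficient then leaves $3/4$ unchanged, since $q_r=0$, and the same multiplication is repeated at every step. The exact value decreases by at least $\frac34(1-x^n)-n2^{-2p-r}\ge n2^{-p}/4$, because $1-x^n\ge n2^{-p}/2$. \qed
\end{proof}

\begin{remark}
If $2^H\le n^{3/4}$, then $\ln\ell\ge(\ln n)/4$, and (ii) matches the last term of \eqref{eq:law} up to a constant. For larger $H$, that term is dominated by $\sqrt n\,u_p$. Part (iii) shows that the order of the data matters: if the same $M$ numbers are sampled with replacement, Theorem~\ref{thm:horner} applies with $A=2$ and $\theta\le2$.
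\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We analysed SR in which an ideal hash of the operands replaces the random number generator. The bound for limited-precision SR acquires one new term, $n\ln(n)u_{p+H}$. We proved this for fused Horner evaluation with $|x|\le1$ and i.i.d.\ coefficients of bounded shape factor, and for nonnegative sums with conditional min-entropy $H$. In these settings, the rule of thumb $r\approx(\log_2n)/2$ has a companion for the data,
\[
H\approx(\log_2n)/2+\log_2\ln n,
\]
whose leading term no stateless faithful addition can improve. Signed data that are independent but not identically distributed, and hash functions as simple as those proposed for hardware, remain to be analysed.

\end{document}
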